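\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rP}{{\mathbb P}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\TV}{{\mathrm{TV}}}
\newcommand{\Var}{{\mathrm{Var}}}
\newcommand{\trace}{{\mathrm{trace}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Does Convexity Help Dimension Independent Sampling?\\ A Query Complexity Viewpoint}
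\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Ma and Zhang showed that a posterior with a normal prior can be sampled with a dimension independent number of gradient queries, as in convex optimization, when the negative log-likelihood is convex and sufficiently regular. Their regularity conditions bound the information that the data add to the prior. We determine what convexity and bounded information give on their own. For a log-concave likelihood that is at most one and has marginal likelihood at least $e^{-K}$, a number of gradient queries polynomial in $K$ approximates the posterior mode in every dimension. Sampling takes $\Theta(e^K)$ queries. More precisely, an algorithm that makes $T$ queries, each returning derivatives of all orders, has worst-case total variation error at least $1-(T+1)e^{-K}-o(1)$ as the dimension grows. Rejection sampling from the prior, which uses neither convexity nor gradients, has error at most $(1-e^{-K})^{T+1}$. Order $e^K$ queries are also needed to find the posterior sign of one coordinate, or the marginal likelihood within a factor of two. If only the KL divergence of the posterior from the prior is bounded by $K$, the complexity of sampling is $e^{K+O(\sqrt K)}$.
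\end{abstract}

\section{Introduction}
A Bayesian model poses two computational problems: finding the mode of the posterior, and drawing from it. Much of the theory of the second problem follows an analogy with the first, in which log-concavity plays the role of convexity. One attraction of convex optimization is that its rates need not involve the dimension. Freund, Ma and Zhang~\cite{FMZ} carried this feature over to sampling. For a normal prior, they proved dimension independent rates for a Langevin algorithm when the negative log-likelihood is convex and either Lipschitz, or smooth and ridge separable.

In both classes the regularity constants bound the \emph{information gain}, that is, the KL divergence of the posterior from the prior. This quantity makes sense for any likelihood, including hard constraints, and is unchanged when irrelevant coordinates are added. It is therefore a natural candidate for the parameter that should replace the dimension. Importance sampling pays for it exponentially~\cite{CD}, and one expects log-concavity to turn an exponential cost into a polynomial one. The question studied here is:
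\begin{center}
{\it Can a log-concave posterior be sampled, in every dimension,\\ with a number of queries polynomial in the information gain?}
\end{center}

The answer is no, and no algorithm improves on rejection sampling from the prior by more than a constant factor. Suppose that the negative log-likelihood is convex and nonnegative, and that the marginal likelihood is at least $e^{-K}$. Then the information gain is at most $K$, and rejection sampling needs at most $e^K$ draws on average. Theorem~\ref{thm:lower} shows that every algorithm needs $\Omega(e^K)$ queries. This holds even if the mode is known, each query returns all derivatives, and only the sign of one coordinate is wanted. On the same class, Theorem~\ref{thm:opt} solves the optimization problem to constant accuracy with $O(K^3)$ gradient queries. Convexity thus gives an exponential saving for optimization and none for sampling. The parallel between the two found in~\cite{FMZ} depends on quantitative regularity in an essential way.

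The hard likelihood consists of $J$ convex constraints, each violated by a prior draw with probability about $K/J$. They vary on widely separated length scales, and a violated constraint hides all the coarser ones. Ordinarily a gradient step would repair a violation. To prevent this we add to each constraint a \emph{carrier}, a convex function that is almost constant under the prior and yet has a very large gradient. The carrier barely changes the posterior. However, a step along the observed gradient collapses the carrier long before it repairs the constraint. We prove that a violation can be overcome only with the help of a second query point, which must be far enough from the first that all finer constraints have to be satisfied again. Each violation therefore doubles the work, and the total is $(1+K/J)^J\to e^K$.

\section{Preliminaries}
\subsection{Two Classes of Likelihoods}
Let $\gamma$ denote the standard normal measure in any dimension, and $\Phi$ the normal distribution function. The posterior, the marginal likelihood (or evidence) and the potential are
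\[
p_*(dw)=\frac1Z e^{-f(w)}\gamma(dw),\qquad Z=\int e^{-f}\,d\gamma,\qquad U(w)=f(w)+\tfrac12\|w\|^2 .
\]
This is the normal prior setting of~\cite{FMZ}, after rescaling $w$ and absorbing the temperature into $f$.

\paragraph{Assumptions on function $f$}
We combine convexity with one of two bounds.
\begin{itemize}[leftmargin=3em]
\item[$\mathrm{A1}$] $f:\rR^d\to\rR$ is convex and differentiable.
\item[$\mathrm{A2_E}$] (Bounded evidence.) $f\ge0$ and $Z\ge e^{-K}$.
\item[$\mathrm{A2_I}$] (Bounded information gain.) $\KL(p_*\|\gamma)\le K$.
\end{itemize}
Assumption $\mathrm{A2_E}$ gives $dp_*/d\gamma\le e^K$, and so implies $\mathrm{A2_I}$. If $f$ is $G$-Lipschitz, the Gaussian log-Sobolev inequality gives $\mathrm{A2_I}$ with $K=G^2/2$. If $f\ge0$ and $\nabla^2f\preceq H$, Jensen's inequality gives $\mathrm{A2_E}$ with $K=f(0)+\trace(H)/2$. Our classes therefore contain the Lipschitz and the ridge separable classes of~\cite{FMZ}, with $K$ independent of $d$.

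\subsection{Queries and Convergence Criteria}
A query at $w$ returns $f(w)$ and all derivatives of $f$ at $w$ that exist. An algorithm knows $d$ and $K$. It may be randomized and adaptive, may query and output arbitrary points, and may do unlimited computation. We measure the error of a sampler with output law $p$ by $\TV(p,p_*)=\sup_A|p(A)-p_*(A)|$. Lower bounds for this criterion transfer to the KL divergence by Pinsker's inequality. We measure the error of an optimizer by $U(w)-\min U$.

The upper bounds use the following known facts. The lower bound does not need them.
\begin{proposition}\label{prop:facts}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \cite{Ehrhard} For convex sets $A,B$ of positive measure and $\lambda\in(0,1)$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\]
\item \cite{FMW} If $y$ has a log-concave density $e^{-V}$ on $\rR$, then $\Var\,V(y)\le1$.
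\item \cite{BGL} If $\nu\propto e^{-\psi}\gamma$ with $\psi$ convex, then $\Var_\nu\varphi\le\rE_\nu\|\nabla\varphi\|^2$ for smooth $\varphi$, and $W_2^2(\nu,\gamma)\le2\KL(\nu\|\gamma)$.
\item \cite{LV} Under a log-concave density, every closed halfspace that contains the mean has probability at least $1/e$.
\end{enumerate}
\end{proposition}

\section{Related Works}
\paragraph{For regular likelihoods,}
dimension independent bounds have developed in several directions since~\cite{FMZ}. Gopi, Lee and Liu~\cite{GLL} reach high accuracy with $\widetilde O(G^2)$ function values when $f$ is convex and $G$-Lipschitz. Liu, Fang and Zhang~\cite{LFZ} give an underdamped algorithm governed by the trace of a Hessian bound. Chen, Pedrotti and Whalley~\cite{CPW} study the unadjusted algorithm on ridge separable models. The recent work~\cite{Tilting} determines the dimension free cost of exact sampling from function values when $f$ is Lipschitz and need not be convex. All of these bounds depend on Lipschitz or smoothness constants. Theorem~\ref{thm:lower} shows that polynomial bounds do not survive when those constants are replaced by the information gain.

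\paragraph{For methods that reweight or select prior draws,}
an exponential cost is well understood. Chatterjee and Diaconis~\cite{CD} show that importance sampling needs about $e^{\KL}$ draws when the log-weight concentrates; see also~\cite{APSS}. Block and Polyanskiy~\cite{BP} prove lower bounds for procedures that select one of the draws. These results are the closest to ours in form. They do not constrain algorithms that follow gradients or choose their own query points.

\paragraph{For general algorithms,}
lower bounds in log-concave sampling are usually stated in terms of the dimension and the condition number $\kappa$. Chewi et al.~\cite{Chewi} prove a bound $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ for Gaussian targets, and Zhou and Suzuki~\cite{ZS1,ZS2} continue this line. At condition number two, \cite{OpenAI} gives a lower bound $\Omega(\log d)$ and an upper bound $d^{o(1)}$. The Gaussian hard instances have information gain that grows with $d$. Exponential gaps between sampling and optimization are known for nonconvex potentials~\cite{Ma,Talwar}. We know of no earlier lower bound for log-concave posteriors and unrestricted algorithms that is superpolynomial in the information gain.

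Our proof borrows three ideas. Hiding one convex function behind another by taking a maximum goes back to Nemirovski and Yudin~\cite{NY}. Convex sets that vary on very fine Gaussian scales were built from many random halfspaces by Nazarov~\cite{Nazarov}, and have been used for lower bounds on learning and testing~\cite{KOS,CDNSW}. The reduction of adaptive queries to a linear span uses Gaussian conditioning as in~\cite{Bolthausen}, and plays the role of the block Krylov reduction in~\cite{Chewi}. To our knowledge the carriers and the counting of queries across scales are new.

\section{Algorithms}
Three simple algorithms give our upper bounds. The first two never look at a gradient.

\begin{algorithm}[H]
\caption{Rejection Sampling from the Prior}\label{alg:reject}
\For{$i=1,\dots,T$}{Draw $w^i\sim\gamma$. With probability $e^{-f(w^i)}$, stop and return $w^i$.}
\Return{a new draw from $\gamma$}
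\end{algorithm}

\begin{algorithm}[H]
\caption{Importance Resampling from the Prior}\label{alg:sir}
Draw $w^1,\dots,w^T\sim\gamma$ independently.\\
\Return{$w^i$ with probability proportional to $e^{-f(w^i)}$}
\end{algorithm}

The third is the classical center of gravity method (see~\cite{BV}), with volume replaced by a narrow normal measure.

\begin{algorithm}[H]
\caption{Gaussian Center of Gravity Method}\label{alg:cog}
Let $\nu=\cN(0,\lambda^2I)$ for a given $\lambda>0$, and $\Pi_0=\rR^d$.\\
\For{$i=1,\dots,T$}{Let $w^i$ be the mean of $\nu$ conditioned on $\Pi_{i-1}$.\\
Let $\Pi_i=\{w\in\Pi_{i-1}:\langle\nabla U(w^i),w-w^i\rangle\le0\}$.}
\Return{the $w^i$ with the smallest value of $U$}
\end{algorithm}

\section{Lower Bound in Bounded Evidence Case}\label{sec:lower}
\subsection{Optimality of Rejection Sampling}
The following is the main result of the paper.

\begin{theorem}\label{thm:lower}
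Let $K\ge2$, $T\ge1$ and $\epsilon\in(0,1)$, and let $d$ be sufficiently large in terms of these. Fix any algorithm that makes at most $T$ queries. Each statement below holds for some $C^\infty$ function $f$ on $\rR^d$ that satisfies $\mathrm{A1}$ and $\mathrm{A2_E}$, has bounded gradient and Hessian, and has $f(0)=0$.
\begin{enumerate}[label=(\alph*)]
\item (Sampling.) The law $p$ of the output satisfies $\TV(p,p_*)\ge1-(T+1)e^{-K}-\epsilon$.
\item (One coordinate.) One sign of the first coordinate has posterior probability at least $1-\epsilon$, and the algorithm outputs that sign with probability at most $\frac12+Te^{-K}+\epsilon$.
\item (Evidence.) The output lies in $[Z/2,2Z]$ with probability at most $\frac12+3Te^{-K}+\epsilon$.
\end{enumerate}
\end{theorem}
Since $f\ge0$ and $f(0)=0$, the posterior mode is known to be the origin. Part (b) shows that the obstruction remains when total variation is replaced by a criterion that tests only one marginal.

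\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $w=(w_0,x)\in\rR\times\rR^D$, so that $d=D+1$. Given $\Lambda$, call $\phi:\rR\to[0,\infty)$ a \emph{payload} if it is convex, piecewise affine with finitely many pieces, $\Lambda$-Lipschitz, and satisfies $\phi(0)\le\Lambda$. The next proposition hides a payload from the algorithm while letting it determine the posterior of $w_0$.

\begin{proposition}\label{prop:hide}
Fix $K,\Lambda>0$, $T\ge1$ and $\eta\in(0,1)$. For every large $D$ there are random sets $\cO\subset\rR^D$ and $\cR\subset\rR^{1+D}$, and a random family $f_\phi$ indexed by payloads, with the following properties. Each $f_\phi$ is nonnegative, convex and $C^\infty$, with bounded gradient and Hessian.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\eta$, for all $\phi$ we have $f_\phi(0)=0$ and
\[
\int\big|e^{-f_\phi(w)}-e^{-\phi(w_0)}1_\cO(x)\big|\,d\gamma\le\eta,\qquad
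|\gamma(\cO)-e^{-K}|\le\eta,\qquad \gamma\big((\rR\times\cO)\setminus\cR\big)\le\eta .
\]
\item Every point outside $\cR$ has a neighborhood on which $f_\phi$ does not depend on $\phi$.
\item For each $\phi$, an algorithm that makes $T$ queries to $f_\phi$ queries a point of $\cR$ with probability at most $Te^{-K}+\eta$.
\end{enumerate}
\end{proposition}

We apply the proposition with a parameter $K'<K$, and choose $\eta$ last. By averaging, for a given algorithm and payload there is a realization satisfying (i) on which the probability of querying $\cR$ is at most $(Te^{-K'}+\eta)/(1-\eta)$. On this realization, for every payload,
\[
Z=e^{-K'}\int e^{-\phi}d\gamma+O(\eta),
\]
and $p_*$ is within $O(\eta)$ in total variation of the probability measure proportional to $e^{-\phi(w_0)}1_\cO(x)\gamma(dw)$. The constants depend only on $K'$ and $\Lambda$. In each case below, $Z\ge e^{-K}$ once $\eta$ is small.

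For (a), take $\phi=0$ and $K'$ close to $K$, and count the output as query number $T+1$. Then $p_*(\cR)\ge1-O(\eta)$, while $p(\cR)\le((T+1)e^{-K'}+\eta)/(1-\eta)$.

For (b), take $K'=K-\ln2$ and the two payloads $\phi_\pm(w_0)=\Lambda(\mp w_0)_+$ with $\Lambda$ large. Both have $\int e^{-\phi_\pm}d\gamma>1/2$, and the two posteriors concentrate on opposite signs. By (ii), two runs with the same random seed agree unless they query $\cR$. The two success probabilities therefore sum to at most one plus the probability of querying $\cR$, and (b) holds for one of the payloads.

For (c), argue in the same way with $K'=K-\ln6$, $\Lambda=2$ and the constant payloads $0$ and $\ln5$. The two values of $Z$ are close to $6e^{-K}$ and $1.2e^{-K}$, so no output is correct for both.
\end{proof}

The remainder of this section proves Proposition~\ref{prop:hide}. The lemmas stated along the way are proved in Section~\ref{sec:proofs}.

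\subsection{Construction of the Hard Likelihoods}
\paragraph{Layers}
Let $\zeta\sim\cN(0,2)$. A \emph{layer} with threshold $t$ is a set of $n=\lceil t/\rP(\zeta>t)\rceil$ \emph{units}. Each unit $k$ has a real \emph{height} $u_k$, and the \emph{output} of the layer is the convex function
\[
\frac1\sigma\Big(\sum_k(u_k-t)_+-\mu\Big),\qquad \mu=n\,\rE(\zeta-t)_+,\qquad\sigma^2=n\,\Var(\zeta-t)_+ .
\]
We also put $h=8(\ln t)/t$. The symbols $t,n,\mu,\sigma,h$ always refer to the layer under discussion. As $t\to\infty$, the normal tail estimates give $n=e^{t^2/4}t^{O(1)}$ and
\begin{equation}\label{eq:tails}
n\rP(\zeta>t+y)\le2te^{-ty/2}\ \text{ for all }y\ge0,\qquad n\rP(\zeta>t+1/t)\sim te^{-1/2},\qquad \sigma^2\sim 8/t .
\end{equation}
Moreover, $n$ times the density of $\zeta$ is $O(t^2)$ on $[t-1/t,\infty)$. From~\eqref{eq:tails} we get $n\rP(\zeta>t+h/2)\le2/t$ and $n\rE(\zeta-t)_+^3=o(\sigma^3)$. Hence, if the heights are independent copies of $\zeta$, the output converges in law to $\cN(0,1)$ by Lyapunov's theorem.

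\paragraph{Levels}
There are $J$ levels. Level $j$ has a \emph{mask} layer with threshold $s_j$ and output $X_j$, and a \emph{carrier} layer with threshold $t_j$ and output $Y_j$. The analysis also uses length scales $\rho_0=1,\rho_1,\dots,\rho_J$, and we set $\tau_j=\rho_{j-1}/T$. The parameters are chosen in the order
\begin{equation}\label{eq:order}
J,\quad 1/\delta,\quad s_1,\ t_1,\ 1/\rho_1,\quad\dots,\quad s_J,\ t_J,\ 1/\rho_J,\quad 1/\iota,\quad D,
\end{equation}
each sufficiently large in terms of $K,T,\Lambda,\eta$ and its predecessors. In a statement about a layer, $O(\cdot)$ and $o(\cdot)$ refer to the growth of its threshold. Their constants depend only on parameters that precede that threshold in~\eqref{eq:order}.

Define $z$ by $\Phi(z)^J=e^{-K}$. As functions of $w_0$ and of the vector $u$ of all heights, let
\begin{equation}\label{eq:F}
F_0=\phi(w_0),\qquad F_j=\Big(\delta Y_j+\max\big\{\beta_j(X_j-z),\,F_{j-1}\big\}\Big)_+ .
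\end{equation}
To specify $\beta_j$, let $\Omega$ be the set where $|w_0|\le1/\delta+2$ and $u_k\le t+1$ for every unit. With suprema over $\Omega$ and over payloads, define recursively
\[
R_j=\sup F_j,\qquad \beta_j=\frac2\delta\Big(R_{j-1}+\frac1\delta\Big),\qquad R'_j=\sup\,\max\{\beta_j(X_j-z),F_{j-1}\}.
\]
These numbers are finite. It will be important that $\beta_j$ and $R'_j$ do not depend on $t_j$.

\paragraph{The likelihood}
We add a real variable $r$ and a guard $\Gamma$ that penalizes atypically large values. With $M$ equal to one plus the largest threshold, put
\begin{equation}\label{eq:Psi}
\Gamma=\max\Big\{|w_0|-\tfrac1\delta,\ M(r-1-\iota),\ \max_k\,(u_k-t-h)\Big\},\qquad
\Psi=\max\big\{0,\ A(r-1)+F_J,\ B\Gamma\big\}.
\end{equation}
Here $A=R_J/\iota$ and $B=3A+L$, where $L$ bounds the $\ell_\infty$ Lipschitz constant of $F_J$ for all payloads. At a point with $\Gamma\ge\iota$ we have $r-1\le2\Gamma$, and $(w_0,u)$ is within $\ell_\infty$ distance $\Gamma$ of $\Omega$. Therefore
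\begin{equation}\label{eq:guard}
\Gamma\ge\iota\quad\Longrightarrow\quad A(r-1)+F_J\le2A\Gamma+R_J+L\Gamma\le B\Gamma .
\end{equation}
The function $\Psi(w_0,r,u)$ is convex, piecewise affine and nondecreasing in $r$. Let $\widetilde\Psi$ be its convolution with a smooth probability density supported in a ball about the origin. We take the radius smaller than $\iota$, and so small that $|\widetilde\Psi-\Psi|\le\delta$ for all payloads.

Finally, give each unit an independent weight $v_k\sim\cN(0,I_D/D)$ and offset $c_k\sim\cN(0,1)$, and set
\[
u_k(x)=\langle v_k,x\rangle+c_k,\qquad r(x)=\sqrt{(1+\|x\|^2)/D},\qquad f_\phi(w)=\widetilde\Psi\big(w_0,r(x),u(x)\big).
\]
This function is nonnegative, convex and $C^\infty$, with bounded gradient and Hessian.

\begin{definition}
A point $w$ is \emph{admissible} if $|w_0|\le1/\delta+1$, $|r-1|\le3\iota$, and $u_k\le t+2h$ for every unit. It \emph{loads} level $j$ if $\delta Y_j\ge-R'_j-1$. It \emph{opens} level $j$ if it loads it and $X_j\le z+\delta$. For $0\le j\le J$, it \emph{reaches} level $j$ if it is admissible and opens all the levels $j+1,\dots,J$.
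\end{definition}
Let $\cR$ be the set of points that reach level $0$, and let $\cO=\{x:X_j\le z\text{ for all }j\}$. Under the prior, the carriers, the radial term and the guard have a negligible effect. This gives the first property.

\begin{lemma}[For the Posterior]\label{lem:posterior}
Property (i) of Proposition~\ref{prop:hide} holds.
\end{lemma}

\subsection{Progress of an Arbitrary Algorithm}
\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We first describe what one query reveals. The \emph{cube} of $w$ is the open $\ell_\infty$ ball of radius $\iota$ about $(w_0,r(x),u(x))$. The restriction of $\Psi$ to this cube determines $f_\phi$ near $w$. A \emph{slope} at $w$ is the gradient in $u$ of an affine function that agrees with $\Psi$ on a nonempty open subset of the cube.

\begin{lemma}[For One Query]\label{lem:local}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that $w$ does not reach level $j$, or that $j\ge1$ and $w$ does not load level $j$. Then replacing $F_j$ by $0$ does not change $\Psi$ on the cube of $w$.
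\item The restriction of a slope at $w$ to the units of level $j$ has one of three forms.
\begin{enumerate}[label=\rm{S\arabic*}]
\item It is zero, or it is supported on one unit whose height at $w$ is within $2\iota$ of the largest height in its layer.
\item It is $\delta\nabla Y_j+\beta_j\nabla X_j$ at some point of the cube, and $w$ reaches and loads level $j$.
\item It is $\delta\nabla Y_j$ at some point of the cube, and $w$ reaches and opens level $j$.
\end{enumerate}
\end{enumerate}
\end{lemma}
Part (a) with $j=0$ gives property (ii). For property (iii), fix a payload and an algorithm with queries $w^i=(w_0^i,x^i)$, $i=1,\dots,T$. Let $\cS_i$ be the span of all slopes at the first $i$ queries, with $\cS_0=\{0\}$. The \emph{distance} between two queries means $\|x^i-x^{i'}\|/\sqrt D$. The next lemma says that the heights at a query are Gaussian, up to a shift along slopes already seen.

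\begin{lemma}[For Adaptive Queries]\label{lem:span}
On an extension of the probability space there are vectors $G_k\sim\cN(0,I_T)$, one for each unit, independent of each other and of the offsets, such that
\[
u_k(x^i)=b_k(\theta^i)+a^i_k,\qquad b_k(\theta)=\langle G_k,\theta\rangle+c_k,\qquad a^i\in\cS_{i-1}.
\]
Here $\theta^1,\dots,\theta^T\in\rR^T$ have the same inner products as the vectors $x^i/\sqrt D$.
\end{lemma}
The vectors $\theta^i$ depend on the $G_k$, so we need estimates that are uniform in $\theta$.

\begin{lemma}[Regularity]\label{lem:regular}
With probability at least $1-\delta$, the following hold for every $j$ and for both layers of level $j$.
\begin{enumerate}[label=\rm{R\arabic*}]
\item $\|(G_k,c_k)\|\le t$ for every unit.
\item For $\|\theta\|=1$ and every interval $I\subset[t-2t^{-2},\infty)$, the number of units with $b_k(\theta)\in I$ is $m+O(\sqrt{m\ln t}+\ln t)$, where $m=n\rP(\zeta\in I)$.
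\item For $\|\theta\|=\|\theta'\|=1$ with $\|\theta-\theta'\|\ge\tau_j/4$, and every interval $I$ of length $3h$, only $O(\ln t)$ units have both $b_k(\theta)>t-t^{-2}$ and $b_k(\theta')\in I$.
\item For every $\theta\in\rR^T$ and every interval $I$ of length $2\iota$, at most $T+1$ units have $b_k(\theta)\in I$.
\end{enumerate}
\end{lemma}

Let $P_j$ be the set of queries that reach level $j$. For $j\ge1$, call a query in $P_j$ \emph{fresh} if its distance from every earlier query in $P_j$ exceeds $\tau_j$. Call it \emph{blocked} if it is fresh and has $X_j>z+2\delta$. Put $q=1-\Phi(z)=1-e^{-K/J}$. A fresh query is blocked about as often as a prior draw would be.

\begin{lemma}[For Fresh Queries]\label{lem:fresh}
At every level $j\ge1$ and for every $i$,
\[
\rP(\text{query $i$ is blocked})\ge q\,\rP(\text{query $i$ is fresh})-2\delta .
\]
\end{lemma}
The key lemma states that a blocked query cannot be repaired without another query at an intermediate distance that reaches the same level.

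\begin{lemma}[For Blocked Queries]\label{lem:key}
Assume {\rm R1--R4}, and let query $i_0$ be blocked at level $j$. Suppose that every query in $P_j$ is either \emph{near}, at distance at most $T\rho_j$ from query $i_0$, or \emph{far}, at distance at least $\tau_j/2$ from it. Then no near query opens level $j$.
\end{lemma}

We now count. The \emph{$\rho$-clusters} of a set of queries are the connected components of the graph that joins queries at distance at most $\rho$. Each has diameter at most $T\rho$. Let $N_j$ be the number of $\rho_j$-clusters of $P_j$. Then $N_J\le T$, and $N_0\ge1$ whenever a point of $\cR$ is queried.

Fix $j\ge1$, and let $N^{\rm fr}$ and $N^{\rm bl}$ be the numbers of fresh and blocked queries at level $j$. Call the $\tau_j$-clusters of $P_j$ \emph{groups}. A group has diameter at most $\rho_{j-1}$, so $N_{j-1}$ is at most the number of groups that meet $P_{j-1}$. The earliest query of a group is fresh. Hence
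\begin{equation}\label{eq:count1}
N_{j-1}\le N^{\rm fr}.
\end{equation}
We choose $\rho_j$ so that $T\rho_j\le\tau_j/2$. Then each $\rho_j$-cluster of $P_j$ lies in one group and contains at most one fresh query. Suppose that every $\rho_j$-cluster in some group contains a blocked query. These queries are more than $\tau_j$ apart. Each is therefore at distance at least $\tau_j/2$ from the other clusters of the group, and it is at distance more than $\tau_j$ from all other groups. By Lemma~\ref{lem:key}, the group does not meet $P_{j-1}$. Thus every group that meets $P_{j-1}$ contains a $\rho_j$-cluster with no blocked query, and under R1--R4
\begin{equation}\label{eq:count2}
N_{j-1}\le N_j-N^{\rm bl}.
\end{equation}
The right side is always nonnegative and the left side is at most $T$. Taking expectations, and using Lemmas~\ref{lem:regular} and~\ref{lem:fresh} together with~\eqref{eq:count1},
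\[
\rE N_{j-1}\le\rE N_j-q\,\rE N^{\rm fr}+3T\delta\le\rE N_j-q\,\rE N_{j-1}+3T\delta .
\]
Iterating over the levels gives
\[
\rE N_0\le T\big(2-e^{-K/J}\big)^{-J}+3JT\delta .
\]
The first term tends to $Te^{-K}$ as $J\to\infty$. Taking $J$ large and then $\delta$ small proves (iii).
\end{proof}

\section{Upper Bounds for Sampling and Optimization}
\subsection{Convergence of the Prior Samplers}
\begin{theorem}\label{thm:upper}
Under $\mathrm{A2_E}$, Algorithm~\ref{alg:reject} has $\TV(p,p_*)\le(1-e^{-K})^{T+1}$. Under $\mathrm{A1}$ and $\mathrm{A2_I}$, Algorithm~\ref{alg:sir} has $\TV(p,p_*)\le\epsilon$ whenever
\[
T\ge\frac2\epsilon\exp\Big(K+(2+\sqrt{2K})\sqrt{2/\epsilon}\Big).
\]
\end{theorem}
Together with Theorem~\ref{thm:lower}(a), this determines the complexity of sampling in both classes.

\begin{corollary}
Let $K\ge2$ and assume $\mathrm{A1}$. Consider the least number of queries that guarantees $\TV(p,p_*)\le1/4$ in every dimension. Under $\mathrm{A2_E}$ it lies between $\frac34e^K-1$ and $1.4\,e^K$. Under $\mathrm{A2_I}$ it is $e^{K+O(\sqrt K)}$.
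\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An accepted draw has law $p_*$. No draw is accepted with probability $(1-Z)^T$, and $\gamma\ge Zp_*$ gives $\TV(\gamma,p_*)\le1-Z$. This proves the first claim.

For the second we show, as the criterion of~\cite{CD} suggests, that the log-weight concentrates. The reduction to one dimension follows Paouris and Valettas~\cite{PV}.

\begin{lemma}\label{lem:var}
Under $\mathrm{A1}$ and $\mathrm{A2_I}$, $\Var_{p_*}f\le(2+\sqrt{2K})^2$.
\end{lemma}
Let $\omega=dp_*/d\gamma$. Under $p_*$, the variable $\ln\omega$ has mean at most $K$ and the same variance as $f$. By Chebyshev's inequality, $p_*(\omega>\epsilon T/2)\le\epsilon/2$. By symmetry and Jensen's inequality, the output law satisfies
\[
\frac{dp}{d\gamma}(w)=\rE\,\frac{T\omega(w)}{\omega(w)+\sum_{i=2}^T\omega(w^i)}\ge\omega(w)\,\frac{T}{\omega(w)+T}.
\]
Therefore $\TV(p,p_*)\le\rE_{p_*}[\omega/(\omega+T)]\le\epsilon$.
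\end{proof}

\subsection{Convergence of the Center of Gravity Method}
The corresponding optimization problem has polynomial complexity, with no bound on Lipschitz or smoothness constants.

\begin{theorem}\label{thm:opt}
Assume $\mathrm{A1}$ and $\mathrm{A2_E}$. Let $\bar K=K+1$ and $\epsilon\in(0,1]$. There is a universal constant $C$ such that Algorithm~\ref{alg:cog} with
\[
T=\Big\lceil C\bar K\big(\bar K+\ln(1/\epsilon)\big)^2/\epsilon^2\Big\rceil,\qquad \lambda=\frac{\epsilon}{12(\bar K+\ln 2T)}
\]
returns a point $w$ with $U(w)\le\min U+\epsilon$.
\end{theorem}
\begin{proof}
Let $S=\{f\le\bar K\}$. From $e^{-K}\le\gamma(S)+e^{-\bar K}$ we get $\gamma(S)\ge e^{-\bar K}$. A convex set at distance $a$ from the origin has measure at most $e^{-a^2/2}$. Hence $\min U\le2\bar K$, and the minimizer satisfies $\|w_*\|^2\le4\bar K$.

Suppose that $U(w^i)>U(w_*)+\epsilon$ for all $i\le T$. By strong convexity,
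\begin{equation}\label{eq:cut1}
\langle\nabla U(w^i),w_*-w^i\rangle\le-\epsilon-\tfrac12\|w^i-w_*\|^2 .
\end{equation}
Put $\ell=2(\bar K+\ln2T)$ and $S'=\{x\in S:\langle w^i,x\rangle\le\sqrt\ell\,\|w^i\|\text{ for all }i\le T\}$. A union bound gives $\gamma(S')\ge e^{-\bar K}/2$. For $x\in S'$, convexity and $f\ge0$ give
\begin{equation}\label{eq:cut2}
\langle\nabla U(w^i),x-w^i\rangle\le\bar K+\sqrt\ell\,\big(\|w_*\|+\|w^i-w_*\|\big)\le3\ell+\tfrac12\|w^i-w_*\|^2 .
\end{equation}
Average~\eqref{eq:cut1} and~\eqref{eq:cut2} with weights $1-\lambda$ and $\lambda=\epsilon/(6\ell)\le1/2$. The result is nonpositive, so $(1-\lambda)w_*+\lambda S'\subset\Pi_T$.

For any $y$, the Cauchy--Schwarz inequality gives $\gamma(S')^2\le e^{\|y\|^2}\gamma(S'+y)$. With $y=(1-\lambda)w_*/\lambda$ we obtain
\[
\nu(\Pi_T)\ge\tfrac14\exp\big(-2\bar K-4\bar K/\lambda^2\big).
\]
Proposition~\ref{prop:facts}(iv) gives $\nu(\Pi_T)\le(1-1/e)^T$. Hence $T=O(\bar K(\bar K+\ln2T)^2/\epsilon^2)$, which is false when $C$ is large.
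\end{proof}

\section{Proofs of the Supporting Lemmas}\label{sec:proofs}
\subsection{Proofs of Lemmas for the Lower Bound}
\subsubsection{Proof of Lemma~\ref{lem:posterior}}
\begin{proof}
Draw $w\sim\gamma$ independently of the units. As $D\to\infty$, $r\to1$ in probability and the heights converge in law to independent copies of $\zeta$. Call $w$ \emph{typical} if, for all $k$ and $j$,
\[
|w_0|\le1/\delta,\quad|r-1|\le\min\{\iota,\delta/A\},\quad u_k\le t+h,\quad|Y_j|\le\delta^{-1/2},\quad X_j\notin(z,z+\delta].
\]
By~\eqref{eq:tails}, Chebyshev's inequality and the central limit theorem, $w$ fails to be typical with probability $O(J\delta)$. By Markov's inequality, with probability $1-O(J\sqrt\delta)$ over the units, the atypical points have prior measure at most $\sqrt\delta$.

Let $w$ be typical, so that $\Gamma\le0$. If $x\in\cO$, then $w\in\cR$ and $|F_j-F_{j-1}|\le\sqrt\delta$ for all $j$. In this case $|f_\phi(w)-\phi(w_0)|\le J\sqrt\delta+2\delta$. If $x\notin\cO$, then $X_j>z+\delta$ for some $j$. In this case $f_\phi(w)\ge\beta_j\delta-J\sqrt\delta-2\delta\ge1/\delta$. For small $\delta$, this proves the first and third inequalities in (i).

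For the second, let $x,x'$ be independent prior draws. As $D\to\infty$, the pairs $(u_k(x),u_k(x'))$ converge to independent copies of a centered normal pair $(\zeta,\zeta')$ with variances $2$ and covariance $1$. Since $\zeta+\zeta'$ has variance $6$,
\[
n\,\rE(\zeta-t)_+(\zeta'-t)_+\le e^{t^2/4-t^2/3}\,t^{O(1)}=o(\sigma^2).
\]
By the bivariate central limit theorem, $X_j(x)$ and $X_j(x')$ are asymptotically independent standard normals. The first two moments of $\gamma(\cO)$ are thus arbitrarily close to $e^{-K}$ and $e^{-2K}$, and Chebyshev's inequality applies.

Finally, with probability tending to one, $|c_k|\le t$ for all units. On the cube of $w=0$ we then have $\Gamma<0$ and $A(r-1)+F_J\le0$. So $\Psi$ vanishes there and $f_\phi(0)=0$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Let $\cQ$ be the cube of $w$. We take $\iota$ so small that $2\iota\le h$ for every layer, and every layer output stays within $\delta/2$ of its central value on any cube. Replacing $F_j$ by $0$ can only decrease $F_j,\dots,F_J$.

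Suppose that one of the upper bounds in the definition of admissibility fails. Then $\Gamma\ge\iota$ on $\cQ$, and~\eqref{eq:guard} gives $\Psi=B\Gamma$ on $\cQ$ both before and after the replacement. Otherwise $(w_0,u)\in\Omega$ throughout $\cQ$, and we have three facts.
\begin{itemize}
\item If $r<1-3\iota$ at $w$, then $A(r-1)+F_J\le0$ on $\cQ$.
\item If $w$ does not load level $j'$, then $F_{j'}=0$ on $\cQ$.
\item If $X_{j'}>z+\delta$ at $w$, then $\beta_{j'}(X_{j'}-z)\ge\beta_{j'}\delta/2>R_{j'-1}\ge F_{j'-1}$ on $\cQ$.
\end{itemize}
Under the hypothesis of (a), either the first fact applies, or the second applies with some $j'\ge j$, or the third applies with some $j'>j$. In each case the replacement does not change $\Psi$ on $\cQ$.

For (b), pass to an open subset of $\cQ$ on which every maximum in~\eqref{eq:F} and~\eqref{eq:Psi}, including the positive parts, is attained by one fixed argument. If $\Psi=B\Gamma$ there, or if the selected arguments do not include the term $\delta Y_j$, the slope has form S1. Otherwise its restriction is $\delta\nabla Y_j+\beta_j\nabla X_j$ or $\delta\nabla Y_j$, according to the argument selected in the inner maximum of $F_j$. Unless $w$ reaches and loads level $j$, part (a) lets us use the formula with $F_j=0$, which yields S1. If $X_j>z+\delta$, the third fact excludes S3.
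\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:span}}
\begin{proof}
Condition on the offsets and on the random seed of the algorithm. Let $W$ be the standard Gaussian matrix with columns $\sqrt D\,v_k$. Choose orthonormal vectors $e^1,e^2,\dots$ successively so that $x^i\in\mathrm{span}(e^1,\dots,e^i)$. Let $\theta^i$ be the coordinate vector of $x^i/\sqrt D$.

At step $i$ we first expose $W^\top e^i$. This determines $u(x^i)$, and hence $\cS_i$. We then expose $Wg$ for all $g\in\cS_i$. On the cube of $w^i$, the function $\Psi$ depends on $u$ only through its projection onto $\cS_i$. The exposed data therefore determine $f_\phi$ near $w^i$, and so they determine the next query.

Each exposure is a linear measurement of $W$ chosen from the earlier ones. By induction, conditionally on the first $i-1$ steps, the component of $W$ orthogonal to all measurements is still standard Gaussian. In particular, if $\Pi$ is the projection onto $\cS_{i-1}$, then $(I-\Pi)W^\top e^i$ has conditional law $\cN(0,I-\Pi)$. Put
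\[
g^i=(I-\Pi)W^\top e^i+\Pi\tilde g^i,
\]
where $\tilde g^i$ is a new standard normal vector. Then $g^i$ is standard normal and independent of the past, and $W^\top e^i-g^i\in\cS_{i-1}$. Let $G_k=(g^1_k,\dots,g^T_k)$. The lemma follows from $u(x^i)=c+\sum_{i'\le i}\theta^i_{i'}W^\top e^{i'}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:regular}}
\begin{proof}
R1 fails with probability at most $ne^{-t^2/2}t^{O(1)}=o(1)$.

For fixed $\theta,\theta',I$, the counts in R2 and R3 are binomial. In R3, the variables $b_k(\theta)$ and $b_k(\theta')$ have variance $2$ and correlation $1-\|\theta-\theta'\|^2/4\in[0,1)$. (The offsets are there to keep this correlation away from $-1$.) The conditional variance of the second given the first is at least $\tau_j^2/32$. The expected count in R3 is thus $O(th)=O(\ln t)$.

Take $\theta,\theta'$ from a $t^{-4}$-net of the sphere, and interval endpoints from a grid of spacing $t^{-3}$ in $[-3t,3t]$. This gives $t^{O(1)}$ counts. By Bernstein's inequality and a union bound, with probability $1-o(1)$ each count with mean $m$ deviates from its mean by $O(\sqrt{m\ln t}+\ln t)$.

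Under R1, all $b_k(\theta)$ with $\|\theta\|=1$ lie in $[-2t,2t]$, and moving $\theta$ to the net changes them by at most $t^{-3}$. Each count in R2 therefore lies between two net counts whose means are $m+O(1)$. Each count in R3 is at most a net count with mean $O(\ln t)$. This proves R2 and R3.

Almost surely, no affine hyperplane in $\rR^{T+1}$ contains $T+2$ of the finitely many points $(G_k,c_k)$. So with probability tending to one as $\iota\to0$, no slab of width $2\iota$ contains $T+2$ of them. Since $\|(\theta,1)\|\ge1$, this gives R4.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:fresh}}
\begin{proof}
This proof concerns the mask layer of level $j$, so $t=s_j$. Condition on the random seed and on all other layers. We reveal the pairs $(v_k,c_k)$ of this layer only when they are needed.

At query $i$, first reveal the units in the halfspace
\[
\cH_i=\big\{(v,c):\langle v,x^i\rangle+c>(t+h/2)\max\{1,r(x^i)\}\big\}.
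\]
Its probability under the law of one unit is at most $\rP(\zeta>t+h/2)\le2/(nt)$. Take $\iota$ so small that $(2M+1)\iota<h/2$. A unit outside $\cH_i$ then satisfies $u_k-t-h<M(r-1-\iota)_+$ throughout the cube, so it has no effect on $\max\{0,\Gamma\}$. It also satisfies $u_k(x^i)\le t+2h$ whenever $r(x^i)\le1+3\iota$. The revealed data thus decide whether query $i$ is in $P_j$, and whether it is fresh.

If the query is in $P_j$, also reveal the units in
\[
\cH'_i=\{(v,c):\langle v,x^i\rangle+c>t-\iota\}.
\]
For small $\iota$, this halfspace has probability at most $2\rP(\zeta>t)$. Units outside it are below the threshold throughout the cube. Together with Lemma~\ref{lem:local}(a), this shows that every answer of the oracle is a function of the revealed data. Consequently, given those data, the unrevealed units are independent. Each has the original law conditioned to avoid the union $\cH$ of the halfspaces examined so far. In particular, the expected number of units ever revealed is $O(t)$.

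Now suppose that query $i$ is fresh, and stop just before examining $\cH'_i$. Draw a copy of the whole layer, independent of the revealed data, and let $X'$ be its output at $x^i$. Couple each unrevealed unit so that it equals its copy whenever the copy avoids $\cH$. Then $X_j(x^i)\ge X'$, unless some unit of the copy exceeds $t$ at $x^i$ and either has a revealed index or lies in $\cH$. We bound these exceptions.
\begin{itemize}
\item Revealed indices contribute probability $O(t)\,\rP(\zeta>t)=o(1)$ on average.
\item Each $\cH_{i'}$ contributes at most $2/t$.
\item Each earlier $\cH'_{i'}$ belongs to an admissible query at distance more than $\tau_j$. The sum of the two heights of a copied unit has variance $4+\|x^i+x^{i'}\|^2/D\le8-\tau_j^2/2$. The contribution is at most $n\exp\big(-(2t-\iota)^2/(16-\tau_j^2)\big)=o(1)$.
\end{itemize}
The copied heights are independent $\cN(0,1+\|x^i\|^2/D)$ variables, and this variance is $2+O(\iota)$. By the central limit theorem, for large $t$ and then small $\iota$,
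\[
\rP(X'>z+2\delta\mid\text{revealed data})\ge1-\Phi(z+2\delta)-o(1)\ge q-\delta .
\]
The exceptions have total probability at most $\delta$ for large $t$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}
The argument is deterministic given R1--R4. The words near and far apply only to queries in $P_j$. Since query $i_0$ is fresh, it is the earliest near query. For queries in $P_j$ we have $\big|\|\theta^i\|-1\big|\le3\iota+D^{-1/2}\le4\iota$. Put $\bar\theta^i=\theta^i/\|\theta^i\|$ and $\theta^*=\bar\theta^{i_0}$. By R1, for small $\rho_j$ and $\iota$, both layers of level $j$ satisfy
\begin{equation}\label{eq:close}
\begin{aligned}
&|b_k(\theta^i)-b_k(\theta^*)|\le t^{-2}&&\text{for near }i,\\
&|b_k(\theta^i)-b_k(\bar\theta^i)|\le t^{-2}\quad\text{and}\quad\|\bar\theta^i-\theta^*\|\ge\tau_j/4&&\text{for far }i.
\end{aligned}
\end{equation}
Write $y_k=b_k(\theta^*)-t$. We first show that near and far queries involve almost disjoint sets of units.

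\begin{lemma}\label{lem:bulk}
Each layer of level $j$ has a set $E$ of $O(\ln t)$ units such that the following hold for the \emph{bulk} $\cB=\{k\notin E:y_k>0\}$.
\begin{enumerate}[label=(\alph*)]
\item At each of the $T$ queries, every unit outside $E$ is more than $\iota$ away from the threshold and more than $2\iota$ below the largest height in the layer.
\item $2t^{-2}<y_k\le h$ for $k\in\cB$, and $|\cB|\le2t$.
\item At a near query, every unit above the threshold is in $\cB\cup E$.
\item At a far query, no unit of $\cB$ is above the threshold.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_i$ be the set of units that violate the condition in (a) at one of the first $i$ queries. Classify the remaining units by the subset of those queries at which they are above the threshold. By Lemma~\ref{lem:local}(b), every vector of $\cS_i$ is constant on each of these $2^i$ classes. So $a^{i+1}$ takes at most $2^i$ values outside $E_i$. Each of the two ways of violating (a) confines the height to an interval of length $2\iota$. By R4, $|E_{i+1}|\le|E_i|+2^{i+1}(T+1)$. Thus $|E_T|=O(1)$, and every $a^i$ takes at most $2^T$ values outside $E_T$.

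Put $E_T$ into $E$, together with the units having $|y_k|\le2t^{-2}$ or $y_k>h$. By R2 and the tail estimates, this adds $O(\ln t)$ units. Now (a) and (b) hold, and they persist when $E$ is enlarged.

For (d), let $i$ be far, and let $k\notin E_T$ have $y_k>0$ and $u_k(x^i)>t$. Admissibility gives $u_k(x^i)\le t+2h$. By~\eqref{eq:close}, $b_k(\bar\theta^i)$ lies in one of $2^T$ intervals of length $3h$, determined by the value of $a^i_k$. By R3 there are $O(\ln t)$ such units, and we add them to $E$.

For (c), let $i$ be near, and let $k\notin E$ have $y_k\le0$ and $u_k(x^i)>t$. Let $i'\le i$ be the first query in $P_j$ at which $k$ is above the threshold. By Lemma~\ref{lem:local}(b), all vectors in $\cS_{i'-1}$ vanish at $k$. Hence $b_k(\theta^{i'})=u_k(x^{i'})>t$. Since $y_k<-2t^{-2}$, the query $i'$ cannot be near. So it is far, and $b_k(\bar\theta^{i'})>t-t^{-2}$. As before, $t<u_k(x^i)\le t+2h$ places $b_k(\theta^*)$ in one of $2^T$ intervals of length $3h$. By R3, summed over $i$ and $i'$, there are $O(\ln t)$ such units. We add these to $E$ as well.
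\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We write $s,\sigma_X,h_X,E_X,\cB_X$ for the mask layer and $t,\mu,\sigma,h,E,\cB$ for the carrier layer. The algorithm can strip the lowest units from the carrier bulk, so we let that bulk shrink. For $0\le i\le T$, put
\[
\ell_i=t^{-3/2}(\ln t)^{2i+2},\qquad\cB_i=\{k\in\cB:y_k>\ell_i\}.
\]
For large $t$, all $\ell_i$ are smaller than $1/t$. By R2 and~\eqref{eq:tails},
\begin{equation}\label{eq:bulk}
|\cB\setminus\cB_i|=O(t^2\ell_i),\qquad\#\{k\in\cB:y_k>1/t\}\ge\frac t2,\qquad\sum_{k\in\cB}y_k\le\mu+O\big(h\sqrt{t\ln t}\big).
\end{equation}
The last bound comes from integrating the count $\#\{k:y_k>y\}$ over $y\in[0,h]$.

We prove by induction on $i$ that the slopes seen so far tie the two bulks together:
\begin{equation}\label{eq:tie}
\text{for each }g\in\cS_i\text{ there is }\lambda\in\rR\text{ with}\quad
g_k=\lambda\frac{\beta_j}{\sigma_X}\ \text{ on }\cB_X,\qquad g_k=\lambda\frac{\delta}{\sigma}\ \text{ on }\cB_i .
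\end{equation}
This is trivial for $i=0$. The condition is linear in $g$ and $\cB_i\subset\cB_{i-1}$, so it suffices to check the slopes at query $i$. Slopes of form S1 vanish on both bulks, by Lemma~\ref{lem:bulk}(a). So do all slopes at far queries, by Lemma~\ref{lem:bulk}(a) and (d). In particular, $a^{i_0}$ vanishes on both bulks. It remains to treat a near query $i$ that loads level $j$.

\emph{The carrier bulk barely moves.} By the induction hypothesis, $a^i$ has a common value $-\Delta$ on $\cB_{i-1}$. Admissibility gives $\Delta\ge-2h$. Suppose that $\Delta\ge0$. By Lemma~\ref{lem:bulk}(c), admissibility, \eqref{eq:close} and~\eqref{eq:bulk},
\begin{align*}
\sum_k(u_k(x^i)-t)_+&\le\sum_{k\in\cB_{i-1}}(y_k-\Delta)_++t^{-2}|\cB|+2h\big(|E|+|\cB\setminus\cB_{i-1}|\big)\\
&\le\mu-\frac t2\min\{\Delta,1/t\}+O(t\,\ell_{i-1}\ln t).
\end{align*}
Since the query loads level $j$, the left side is at least $\mu-\sigma(R'_j+1)/\delta=\mu-O(t^{-1/2})$. Here we use that $R'_j$ does not depend on $t$. It follows that $\min\{\Delta,1/t\}=O(\ell_{i-1}\ln t)$. For large $t$ we conclude, whatever the sign of $\Delta$, that
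\[
-2h\le\Delta\le\ell_i/2 .
\]
Every unit of $\cB_i$ therefore has height at least $t+\ell_i/2-t^{-2}>t$.

\emph{The mask bulk moves even less.} By~\eqref{eq:tie} for $\cS_{i-1}$, the common value of $a^i$ on $\cB_X$ has magnitude
\[
|\Delta|\,\frac{\beta_j\sigma}{\delta\sigma_X}\le2h\,\frac{\beta_j\sigma}{\delta\sigma_X}\le s^{-2},
\]
because $h\sigma\to0$ as $t\to\infty$ while the other quantities are fixed. So each unit of $\cB_X$ has height within $2s^{-2}$ of $s+y_k$, and it is above the threshold by Lemma~\ref{lem:bulk}(b). At query $i_0$ its height was within $s^{-2}$ of $s+y_k$. By Lemma~\ref{lem:bulk}(c) and the admissibility of query $i_0$,
\[
X_j(x^{i_0})-X_j(x^i)\le\frac{3s^{-2}|\cB_X|+2h_X|E_X|}{\sigma_X}=O\big(s^{-1/2}\ln^2s\big)<\delta .
\]
Query $i_0$ is blocked, so $X_j(x^i)>z+\delta$. Thus query $i$ does not open level $j$.

\emph{The tie is preserved.} The slopes at query $i$ now have form S1 or S2. All units of $\cB_X$ and $\cB_i$ are above their thresholds at the query, and they stay so on its cube by Lemma~\ref{lem:bulk}(a). A slope of form S2 therefore satisfies~\eqref{eq:tie} with $\lambda=1$. This completes the induction.

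We have shown that a near query which loads level $j$ does not open it. A query that does not load the level does not open it either, by definition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var} for the Upper Bound}
\begin{proof}
Define $\psi(y)=\inf\{a:\gamma(f\le a)\ge\Phi(y)\}$ for $y\in\rR$. If $y\sim\gamma$, then $\psi(y)$ has the law of $f$ under the prior. Convexity of $f$ gives
\[
\{f\le\lambda a+(1-\lambda)a'\}\supset\lambda\{f\le a\}+(1-\lambda)\{f\le a'\},
\]
so $\psi$ is convex by Proposition~\ref{prop:facts}(i). Let $\nu\propto e^{-\psi}\gamma$ on $\rR$. The law of $\psi$ under $\nu$ is that of $f$ under $p_*$, and $\KL(\nu\|\gamma)=\KL(p_*\|\gamma)\le K$.

By Proposition~\ref{prop:facts}(ii), $\Var_\nu(\psi(y)+y^2/2)\le1$. By Proposition~\ref{prop:facts}(iii),
\[
\Var_\nu(y^2/2)\le\rE_\nu y^2\le\big(1+W_2(\nu,\gamma)\big)^2\le(1+\sqrt{2K})^2 .
\]
The triangle inequality for standard deviations finishes the proof.
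\end{proof}

\section{Conclusion}
We determined the dimension independent query complexity of sampling a log-concave posterior with a normal prior. It is $\Theta(e^K)$ when the likelihood is at most one and the evidence is at least $e^{-K}$, and $e^{K+O(\sqrt K)}$ when the information gain is at most $K$. In the first class the mode can be approximated with polynomially many queries. For sampling, convexity and derivatives of all orders give no worst-case advantage over drawing from the prior, beyond a constant factor.

The lower bound is asymptotic in the dimension. The dimension produced by~\eqref{eq:order} is enormous, as are the Lipschitz and smoothness constants of the hard likelihoods. There is therefore no conflict with bounds that are polynomial in those quantities. We have not determined the smallest dimension in which $e^{\Omega(K)}$ queries are needed. Our proof also uses the locality of the oracle, and it leaves open whether a proximal oracle for $f$ permits polynomial complexity.

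\end{document}
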